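# The Sample Complexity of Curvature-Independent Convergence for Games on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $\mu$-strongly monotone, $L$-smooth Riemannian game, $O((L/\mu)^6\sigma^2/\epsilon^2)$ stochastic gradients of variance $\sigma^2$ are known to suffice for reaching a small gradient norm $\epsilon$, whatever the curvature. In Euclidean space the factor in front of $\sigma^2/\epsilon^2$ is only polylogarithmic. We determine the best curvature-independent factor on Hadamard manifolds. For all sufficiently small $\epsilon$, the worst-case number of samples is $\Theta(L\sigma^2/(\mu\epsilon^2))$, with no logarithmic gap. For merely monotone games with an equilibrium within distance $B$ of the starting point, it is $\Theta(LB\sigma^2/\epsilon^3)$. The lower bounds hold for every randomized algorithm, on an explicit surface that depends on $\epsilon$ and is known to the algorithm. The upper bounds come from an uncoupled method that uses no curvature information. When positive curvature is also allowed, the first rate remains optimal for potential games. For general games we then show only that the exponent of $L/\mu$ lies between 1 and 4.

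## 1 Introduction

Equilibrium problems on manifolds, such as robust averaging of covariance matrices, are often solved from sampled gradients. The usual guarantees deteriorate as the curvature grows [15, 21]. Cai, Jordan, Lin, Oikonomou and Vlatakis-Gkaragkounis [6] removed this dependence for strongly monotone games. They showed that mini-batch Riemannian gradient descent (RGD) reaches $\mathbb E\|F(y)\|\le\epsilon$, where $F$ collects the players' gradients, using at most

$$109\,(L/\mu)^6\,\sigma^2/\epsilon^2$$

samples, and that no curvature parameter enters its step size or its analysis.

In Euclidean space, $\widetilde O(L/\mu+\sigma^2/\epsilon^2)$ samples are enough [7]. There, poor conditioning slows the deterministic part of the computation but hardly affects the statistical cost. The authors of [6] attribute part of their larger bound to the step of the proof that avoids distance distortion. This leaves two questions.

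1. **Is a polynomial price unavoidable?** Could some algorithm attain the Euclidean sample complexity on every manifold?
2. **Which power is right?** If the condition number must multiply $\sigma^2/\epsilon^2$, how far can the exponent 6 be lowered?

### 1.1 Our Contributions

> **Main Contribution:** On Hadamard manifolds, and for sufficiently small $\epsilon$, the exponent 6 can be lowered to 1 and no further. The optimal curvature-independent sample complexity of strongly monotone games is $\Theta\big(\frac L\mu\cdot\frac{\sigma^2}{\epsilon^2}\big)$.

Let $B$ bound the initial distance to an equilibrium, and let $\mu\ge0$. Our bounds involve a length and an effective condition number,

$$r=\min\{B,\ \epsilon/\mu\},\qquad Q=Lr/\epsilon=\min\{LB/\epsilon,\ L/\mu\}.$$

The table gives the worst-case number of samples in units of $\sigma^2/\epsilon^2$, for small $\epsilon$.

| Manifolds | Games | Samples | Source |
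|---|---|---|---|
| Complete, unique geodesics | $\mu>0$ | $O((L/\mu)^6)$ | [6] |
| Hadamard | $\mu>0$ | $\Theta(L/\mu)$ | Corollary 1 |
| Hadamard | $\mu=0$ | $\Theta(LB/\epsilon)$ | Corollary 1 |
| Hadamard, curvature $\ge-K$ | $\mu\ge0$, $\sigma\ge LB\log(2Q)$ | $\widetilde\Theta(\min\{Q,1+r\sqrt K\})$ | Corollary 2 |
| Complete, unique geodesics | potential, $\mu>0$ | $\Theta(L/\mu)$ | Theorem 1, Proposition 1 |
| Complete, unique geodesics | $\mu>0$ | $\Omega(L/\mu)$, $O((L/\mu)^4)$ | Theorem 1, Proposition 1 |

Here $\widetilde\Theta$ hides powers of $\log(2Q)$. In the monotone case, curvature independence changes the exponent of $1/\epsilon$ from 2 to 3.

**Organization.** Section 2 collects the geometric facts we need. Section 3 builds the hard games and proves the lower bound. Section 4 gives the matching algorithm, and Section 5 lists open problems. Appendix A records limitations, and Appendix B contains the remaining proofs.

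### 1.2 Related work

*Lower bounds.* Hamilton and Moitra [14] showed that noisy gradients cannot be used to accelerate on the hyperbolic plane. They compare the information in one answer with the exponential number of well-separated points in a disc, and we use the same idea. Criscitiello and Boumal [9, 10] extended their result to exact oracles, and [8, 20] recently obtained tight bounds for Lipschitz convex functions on hyperbolic space. These results do not determine how the noise level multiplies the condition number. Moreover, the hyperbolic plane carries no globally smooth, strongly convex function [10], so it is excluded by the assumptions of [6]. We therefore use a surface whose curvature decays.

Fano's inequality is a standard tool for stochastic lower bounds [1]. In Euclidean space, Foster et al. [12] used a search problem to show that a logarithmic factor in front of $\sigma^2/\epsilon^2$ can be necessary.

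*Upper bounds.* Our outer loop is the recursive regularization of Allen-Zhu [3], applied to Euclidean min-max problems by Chen and Luo [7] and to constrained ones by Alacaoglu [2]. It calls an inexact proximal point method [16, 17].

For min-max problems with *exact* gradients on Hadamard manifolds, Roux, Martínez-Rubio and Pokutta [18] attain $\widetilde O(L/\mu)$ gradient calls. Their logarithms depend on the curvature, and their subproblems may be computationally hard. Our inner step uses a cyclic splitting in the spirit of Bačák [4]. Its new feature is that a single mini-batch is transported and reused over many short steps, with an error bound that is free of curvature.

For a fixed minimization problem, averaged stochastic RGD has the Euclidean asymptotic rate [19]. Our lower bound shows that this behavior is not uniform over manifolds.

## 2 Preliminaries & Notation

We write $d$ for the Riemannian distance, $\mathrm{Exp}$ and $\mathrm{Log}$ for the exponential map and its inverse, and $\Gamma_y^z$ for parallel transport along the geodesic from $y$ to $z$. For a real random variable $X$, put $|X|_2=(\mathbb EX^2)^{1/2}$. Constants in $O$, $\Omega$ and $\Theta$ are absolute. All manifolds are finite-dimensional.

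A vector field $V$ is *$L$-Lipschitz* if $\|\Gamma_y^zV(y)-V(z)\|\le L\,d(y,z)$ for all $y,z$. It is *$\alpha$-monotone* if

$$\langle V(y),\mathrm{Log}_yz\rangle+\langle V(z),\mathrm{Log}_zy\rangle\le-\alpha\,d(y,z)^2\qquad\text{for all }y,z.\tag{1}$$

This is equivalent to Definition 2 of [6]. If also $V(z)=0$, then

$$\alpha\,d(y,z)\le\|V(y)\|.\tag{2}$$

### 2.1 Hadamard Manifolds

A Hadamard manifold is complete and simply connected, with nonpositive sectional curvature. Products of Hadamard manifolds are Hadamard. We use the following facts; see [5] for the first three.

- **(H1)** $\|\mathrm{Log}_ya-\mathrm{Log}_ya'\|\le d(a,a')$.
- **(H2)** The field $y\mapsto-\mathrm{Log}_ya$ is the gradient of $\frac12d(\cdot,a)^2$, and it is 1-monotone.
- **(H3)** Metric projection onto a closed ball is nonexpansive.
- **(H4)** If the curvature is at least $-K$, then by the comparison inequality of Zhang and Sra [21] and $x\coth x\le1+x$,
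$$d(\mathrm{Exp}_yv,z)^2\le d(y,z)^2-2\langle v,\mathrm{Log}_yz\rangle+\big(1+\sqrt K\,d(y,z)\big)\|v\|^2.$$

On a Hadamard manifold, a continuous $\alpha$-monotone field with $\alpha>0$ points outward on large spheres, by (1). It therefore has a zero, which is unique by (2).

### 2.2 Games and Stochastic Oracles

Player $i$ chooses $y_i\in\mathcal M_i$ and has loss $l_i$ on $\mathcal M=\prod_i\mathcal M_i$. The game's field is $F(y)=(\mathrm{grad}_{y_i}l_i(y))_i$. When $F$ is monotone, its zeros are the Nash equilibria [6, Corollary 1].

**Assumption 1.**

- $\mathcal M$ is complete, and any two points are joined by a unique geodesic.
- $F$ is $\mu$-monotone and $L$-Lipschitz on all of $\mathcal M$, with $0\le\mu\le L$.
- $F$ has a zero $y^*$ with $d(y_0,y^*)\le B$, where $y_0$ is the starting point.
- A query at $y$ returns $F(y)+\xi$. Conditionally on the past, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$.

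This is the setting of [6], with $\mu=0$ allowed and with smoothness stated in the form that its proofs use. Throughout, $0<\epsilon\le LB/8$, so $Q\ge1$. The restriction is mild, since $y_0$ already has accuracy $LB$.

An algorithm knows $\mathcal M$ and all parameters, may randomize, and may query any point. Let $T^\star_K$ be the least $T$ with the following property: on every Hadamard manifold with curvature at least $-K$, some algorithm makes at most $T$ queries and guarantees $\mathbb E\|F(\hat y)\|\le\epsilon$ under Assumption 1. The curvature-independent sample complexity is $T^\star_\infty$.

## 3 A Lower Bound for Stochastic Monotone Games

The hard surface must meet two demands. A disc must contain exponentially many separated points, which requires strong negative curvature. The squared distance to each of these points must have a bounded Hessian everywhere, which requires the curvature to fade far away. Quadratic decay achieves both.

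**Example 3.1 (The hard surface).** Fix $R>0$ and $\beta\ge0$. Let $\phi$ solve

$$\phi''(t)=\frac{\beta^2}{R^2+t^2}\,\phi(t),\qquad\phi(0)=0,\quad\phi'(0)=1.$$

Let $\mathcal S$ be the plane with metric $dt^2+\phi(t)^2d\theta^2$ in polar coordinates about a point $o$. Since $\phi$ is smooth and odd, the metric is smooth. It is complete, and its curvature at radius $t$ is $-\beta^2/(R^2+t^2)$. So $\mathcal S$ is a Hadamard surface with curvature at least $-\beta^2/R^2$.

**Lemma 1.** *If $d(o,p)\le R$, then at every point of $\mathcal S$ the eigenvalues of $\mathrm{Hess}\,\frac12d(\cdot,p)^2$ lie in $[1,\,1+\sqrt2\beta]$.*

*Proof.* The lower bound is (H2). Follow a unit-speed geodesic from $p$, and let $-c(t)$ be the curvature at time $t$. That point has distance at least $(t-R)_+$ from $o$, and $t^2\le2(R^2+(t-R)_+^2)$. Hence $t^2c(t)\le2\beta^2$.

The eigenvalues of the Hessian there are $1$ and $h(t)=tj'(t)/j(t)$, where $j''=cj$, $j(0)=0$ and $j'(0)=1$. We have $h(0+)=1$ and

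$$th'=h-h^2+t^2c\le2\beta^2-h(h-1).$$

The right side is negative whenever $h>1+\sqrt2\beta$, so $h$ never exceeds this value. ∎

**Lemma 2.** *The circle of radius $R$ about $o$ contains a set $P$ with pairwise distances at least $R$, such that $|P|\ge3$ and $\log|P|\ge(1+\beta)/9$.*

*Proof.* Take $\lfloor2\pi\phi(R/2)/R\rfloor$ equally spaced points. A path between two of them that enters the disc of radius $R/2$ has length at least $R$. A path that stays outside has length at least $\phi(R/2)\cdot2\pi/|P|\ge R$, because $\phi$ is increasing.

On $[0,R/2]$ we have $\phi''\ge(\beta/2R)^2\phi$. Also $\frac{\sinh x}x=\frac12\int_{-1}^1e^{xu}\,du\ge\max\{1,\frac12e^{x/2}\}$. Sturm comparison gives

$$\phi(R/2)\ge\frac R2\cdot\frac{\sinh(\beta/4)}{\beta/4}\ge\frac R2\max\Big\{1,\tfrac12e^{\beta/8}\Big\},$$

where the quotient is read as 1 if $\beta=0$. Thus $|P|\ge\max\{3,\lfloor\frac\pi2e^{\beta/8}\rfloor\}\ge e^{\beta/8}$. It follows that $\log|P|\ge\max\{1,\beta/8\}\ge(1+\beta)/9$. ∎

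Locating a point of $P$ takes about $\beta$ bits. The next proof shows that a sample supplies only $O(\epsilon^2/\sigma^2)$ bits, wherever it is taken.

**Theorem 1.** *Let $0\le\mu\le L$, $\sigma>0$, $0<\epsilon\le LB/8$ and $K\in[0,\infty]$. There are a Hadamard surface with curvature at least $-K$ and finitely many one-player games on it, all satisfying Assumption 1 with Gaussian noise, such that the following holds. Every algorithm that makes at most*

$$T\le10^{-5}\,\frac{\sigma^2}{\epsilon^2}\,\min\{Q,\ 1+r\sqrt K\}$$

*queries has $\mathbb E\|F(\hat y)\|>\epsilon$ on one of these games. If $8\epsilon\le\mu B$, it also has $\mathbb E\,d(\hat y,y^*)>\epsilon/\mu$ on that game.*

*Proof.* Set

$$\nu=\max\{\mu,\ 8\epsilon/B\},\qquad R=8\epsilon/\nu,\qquad\beta=\min\big\{R\sqrt K,\ (L/\nu-1)/\sqrt2\big\}.$$

Then $\mu\le\nu\le L$, $r\le R\le B$ and $L/\nu\ge Q/8$. Consequently

$$1+\beta\ge\tfrac1{12}\min\{Q,\ 1+r\sqrt K\}.\tag{3}$$

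Use the surface of Example 3.1, whose curvature is at least $-K$, and put $y_0=o$. For $p\in P\cup\{o\}$, consider the loss $\frac\nu2d(\cdot,p)^2$, with gradient $F_p(y)=-\nu\,\mathrm{Log}_yp$. By Lemma 1, $F_p$ is $\mu$-monotone and $L$-Lipschitz on the whole surface. Its zero $p$ lies within distance $B$ of $y_0$. The oracle adds fresh Gaussian noise with covariance $\frac{\sigma^2}2\mathrm{Id}$ on the tangent plane.

By (H1), $\|F_p(y)-F_o(y)\|\le\nu R=8\epsilon$ at every point $y$. So the Kullback–Leibler divergence between the answers under $p$ and under $o$ is at most $64\epsilon^2/\sigma^2$, for any query. By the chain rule, the laws $\mathbb P_p$ of the whole transcript satisfy $\mathrm{KL}(\mathbb P_p\,\|\,\mathbb P_o)\le64T\epsilon^2/\sigma^2$.

Draw $p$ uniformly from $P$. The mutual information $\mathcal I$ between $p$ and the transcript is at most the average of these divergences. By (3), Lemma 2 and the bound on $T$,

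$$\mathcal I\le64\cdot10^{-5}\cdot12\cdot9\,\log|P|\le\tfrac1{10}\log|P|.$$

Fano's inequality [11] says that any estimate of $p$ errs with probability at least

$$1-\frac{\mathcal I+\log2}{\log|P|}\ge1-\frac1{10}-\frac{\log2}{\log3}>\frac14.$$

Apply this to the point of $P$ nearest to $\hat y$. An error forces $d(\hat y,p)\ge R/2$, so $\mathbb E\,d(\hat y,p)>R/8$ for some $p\in P$. Since $\|F_p(\hat y)\|=\nu\,d(\hat y,p)$, the first claim follows. If $8\epsilon\le\mu B$, then $R/8=\epsilon/\mu$, which gives the second. ∎

The bound also applies to two-player zero-sum games. Add a maximizing player on $\mathbb R$ with a noiseless gradient, and use the objective $\frac\nu2d(y_1,p)^2-\frac\nu2y_2^2$. It applies to the gap function of [6] as well, since $gap_D(y)=D\|F(y)\|$ on these manifolds.

## 4 A Matching Curvature-Independent Algorithm

To match Theorem 1, we can afford about $Q$ mini-batches of size $\sigma^2/\epsilon^2$. RGD takes about $Q^2$ steps and needs much more accurate batches. We fix the first problem by reusing each batch for many short steps. We fix the second by regularizing, so that the errors of coarse batches do not accumulate in the gradient norm.

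In this section $\mathcal M$ is Hadamard, except in Proposition 1. An *anchor* is a pair $(a,\lambda)$ with $a\in\mathcal M$ and $\lambda>0$. For a finite list $\mathcal A$ of anchors, define

$$w(\mathcal A)=\sum_{(a,\lambda)\in\mathcal A}\lambda,\qquad F_{\mathcal A}(y)=F(y)-\sum_{(a,\lambda)\in\mathcal A}\lambda\,\mathrm{Log}_ya.$$

By (H2), $F_{\mathcal A}$ is $(\mu+w(\mathcal A))$-monotone. Let $z_{\mathcal A}$ be its zero, with $z_\emptyset=y^*$, and put

$$H_{\mathcal A}=\sum_{(a,\lambda)\in\mathcal A}\lambda\,d(z_{\mathcal A},a),\qquad\text{so that}\qquad\|F(z_{\mathcal A})\|\le H_{\mathcal A}.$$

The Lipschitz constant of $F_{\mathcal A}$ depends on the curvature, and we never use it.

---

**Algorithm 1: Anchored RGD with reused batches**

**RELAX**$(b,g,\mathcal A,n)$, which makes no queries:

1. Set $s=1/(2Ln)$ and $y\leftarrow b$.
2. Repeat $n$ times:
   - $y\leftarrow\mathrm{Exp}_y(-s\,\Gamma_b^yg)$.
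   - For each $(a,\lambda)\in\mathcal A$ in turn, $y\leftarrow\mathrm{Exp}_y\big((1-e^{-\lambda s})\,\mathrm{Log}_ya\big)$.
3. Return $y$.

**HALVE**$(y,\rho,\alpha,\mathcal A)$:

1. Set $\gamma=\frac\alpha{17L}$, $\ \tau=\frac{\gamma\rho}4$, $\ I=\lceil\log_2\frac4\gamma\rceil$ and $n=\big\lceil144(\epsilon+17L\rho)^2/(L\tau)^2\big\rceil$.
2. Repeat $\lceil2/\gamma\rceil$ times:
   - Let $\mathcal A'$ be $\mathcal A$ together with the anchor $(y,16L)$.
   - For $i=1,\dots,I$, keeping $\mathcal A'$ fixed: let $g$ be the average of $m_i=1+\lfloor4^{i-I}\sigma^2/(6L\tau)^2\rfloor$ samples at $y$, and set $y\leftarrow$ RELAX$(y,g,\mathcal A',n)$.
3. Return $y$.

**MAIN:**

1. If $\mu B\ge\epsilon$, set $\alpha\leftarrow\mu$ and $\mathcal A\leftarrow\emptyset$. Otherwise set $\alpha\leftarrow\epsilon/(2B)$ and $\mathcal A\leftarrow\{(y_0,\alpha)\}$.
2. Set $y\leftarrow y_0$ and $\rho\leftarrow B$. While $\rho>\epsilon/(24\alpha)$, set $y\leftarrow$ HALVE$(y,\rho,\alpha,\mathcal A)$ and $\rho\leftarrow\rho/2$.
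3. While $3\alpha\le L$:
   - Append $(y,2\alpha)$ to $\mathcal A$, and set $\alpha\leftarrow3\alpha$.
   - Twice, set $y\leftarrow$ HALVE$(y,\rho,\alpha,\mathcal A)$ and $\rho\leftarrow\rho/2$.
4. Return $y$.

---

The schedule is fixed in advance, and $\mathrm{Exp}$, $\mathrm{Log}$ and $\Gamma$ act separately on each factor of $\mathcal M$. Each player can therefore run the algorithm using only its own gradient samples.

The analysis rests on the following estimate. The transported field $y\mapsto\Gamma_b^yg$ need not be monotone, and its derivative may be as large as the curvature allows. We only use that it stays close to $F$. We then compare all vectors in one tangent space, at the zero $z_{\mathcal A}$, where (H1) works in our favor.

**Lemma 3.** *Suppose $16L\le w(\mathcal A)\le17L$ and $n\ge2500$. For every $b$ and every $g\in T_b\mathcal M$, the output $b_+$ of* RELAX *satisfies*

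$$d(b_+,z_{\mathcal A})\le\frac18\,d(b,z_{\mathcal A})+\frac{\|g-F(b)\|}{12L}+\frac{3H_{\mathcal A}}{L\sqrt n}.$$

*Proof.* Write $z=z_{\mathcal A}$, $H=H_{\mathcal A}$, $\Lambda=w(\mathcal A)$ and $E=\|g-F(b)\|+L\,d(b,z)$. Then $\|g\|\le H+E$ and $s\Lambda\le1/288$.

Consider one repetition of step 2, starting at $y$, and put $u=d(y,z)$. View it as a path $p(t)$ made of pieces of duration $s$. The first piece is the geodesic with initial velocity $-\Gamma_b^yg$. The piece for the anchor $(a,\lambda)$ solves $\dot p=\lambda\,\mathrm{Log}_pa$.

Let $\ell$ be the length of the whole path. Bounding the speeds gives $\ell\le s\|g\|+s\sum\lambda\,(d(z,a)+u+\ell)$. Hence

$$\ell\le2sS,\qquad\text{where }S=2H+E+\Lambda u.$$

Along the path, $|d(p,z)-u|\le\ell$, and $\|\mathrm{Log}_zp-\mathrm{Log}_zy\|\le\ell$ by (H1). Also $\frac d{dt}\frac12d(p,z)^2=-\langle\dot p,\mathrm{Log}_pz\rangle$.

On the first piece, apply the Lipschitz bound from $b$ to $y$ and then from $y$ to $p$. This gives $\|\dot p+F(p)\|\le E+L(u+\ell)$. By (1) for $F$,

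$$\tfrac d{dt}\tfrac12d(p,z)^2\le-\langle F(z),\mathrm{Log}_zy\rangle+H\ell+\big(E+L(u+\ell)\big)(u+\ell).$$

On the piece for $(a,\lambda)$, (H2) and $d(p,z)^2\ge u^2-2u\ell$ give

$$\tfrac d{dt}\tfrac12d(p,z)^2\le\lambda\langle\mathrm{Log}_za,\mathrm{Log}_zy\rangle+\lambda\,d(z,a)\,\ell-\lambda(u^2-2u\ell).$$

Integrate and add. The inner products cancel, because $F(z)=\sum\lambda\,\mathrm{Log}_za$. If $u_+$ is the distance to $z$ at the end of the repetition, then

$$\frac{u_+^2-u^2}{2s}\le-(\Lambda-L)u^2+Eu+\ell\,\big(S+\Lambda u+2Lu+L\ell\big)\le-\tfrac{15}{16}\Lambda u^2+Eu+6sS^2.$$

The last step uses that the bracket is at most $3S$. Next,

$$Eu\le\tfrac38\Lambda u^2+\frac{2E^2}{3\Lambda},\qquad6sS^2\le18s\,(4H^2+E^2+\Lambda^2u^2)\le72sH^2+\frac{E^2}{16\Lambda}+\frac{\Lambda u^2}{16}.$$

Substituting,

$$u_+^2\le(1-s\Lambda)\,u^2+s\Lambda\Big(\frac{3E^2}{2\Lambda^2}+\frac{144sH^2}\Lambda\Big).$$

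Iterate $n$ times and take square roots. Since $ns\Lambda\ge8$ and $\Lambda\ge16L$,

$$d(b_+,z)\le e^{-4}d(b,z)+\frac E{12L}+\frac{3H}{L\sqrt n}.$$

The claim follows from $e^{-4}+\frac1{12}<\frac18$. ∎

Each repetition in HALVE is an inexact proximal step. Its batches grow geometrically, so its sample cost is dominated by the last batch.

**Lemma 4.** *Suppose $w(\mathcal A)\le L$ and $F_{\mathcal A}$ is $\alpha$-monotone with $0<\alpha\le L$. Suppose that $y$ and the anchor points, which may be random, satisfy $|d(y,z_{\mathcal A})|_2\le\rho$ and $|H_{\mathcal A}|_2\le\epsilon$. Then* HALVE *returns $y'$ with $|d(y',z_{\mathcal A})|_2\le\rho/2$. Its number of samples is*

$$O\Big(\frac L\alpha\Big[\frac{\sigma^2}{\alpha^2\rho^2}+\log\frac{2L}\alpha\Big]\Big).$$

At stage $j$ of MAIN, the required gradient accuracy is $(3/4)^j\epsilon$ and the number of proximal steps is of order $3^{-j}Q$. Both the errors and the costs form convergent geometric series. This is why no logarithm multiplies the noise term below.

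**Theorem 2.** *On every Hadamard manifold, under Assumption 1 and for $\epsilon\le LB/8$, Algorithm 1 returns $\hat y$ with $\mathbb E\|F(\hat y)\|^2\le\epsilon^2$. Its number of samples is*

$$O\Big(Q\,\frac{\sigma^2}{\epsilon^2}+Q\log(2Q)\log\frac{2B}r\Big).$$

*It evaluates $\mathrm{Exp}$, $\mathrm{Log}$ and $\Gamma$ a total of $O(Q^3\log^2(2Q)\log(2B/r))$ times, independently of $\sigma$ and of the curvature.*

Theorems 1 and 2 together give the main result.

**Corollary 1.** *If $\epsilon\le LB/8$ and $\sigma^2/\epsilon^2\ge\log(2Q)\log(2B/r)$, then $T^\star_\infty=\Theta(Q\sigma^2/\epsilon^2)$. In particular, for fixed $\mu,L,B$ and $\sigma>0$, and all sufficiently small $\epsilon$,*

$$T^\star_\infty=\Theta\Big(\frac{L\sigma^2}{\mu\epsilon^2}\Big)\quad\text{if }\mu>0,\qquad\qquad T^\star_\infty=\Theta\Big(\frac{LB\sigma^2}{\epsilon^3}\Big)\quad\text{if }\mu=0.$$

For $\mu>0$, the same rate is optimal for reaching $\mathbb E\,d(\hat y,y^*)\le\epsilon/\mu$. This follows from (2) and the last claim of Theorem 1.

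### 4.1 Bounded Curvature and Positive Curvature

With a known curvature bound, projected stochastic RGD can replace HALVE.

**Theorem 3.** *On a Hadamard manifold with curvature at least $-K$, under Assumption 1 and for $\epsilon\le LB/8$, one can reach $\mathbb E\|F(\hat y)\|^2\le\epsilon^2$ with*

$$O\Big(\frac{\sigma^2+L^2B^2\log^2(2Q)}{\epsilon^2}\,\big[\log^3(2Q)+r\sqrt K\,\big]\Big)\ \text{ samples.}$$

The condition $\sigma\ge LB\log(2Q)$ implies the noise condition of Corollary 1. So Theorems 1–3 give the following.

**Corollary 2.** *If $\epsilon\le LB/8$ and $\sigma\ge LB\log(2Q)$, then for absolute constants $c,C>0$,*

$$c\,\min\{Q,\ 1+r\sqrt K\}\ \le\ \frac{\epsilon^2}{\sigma^2}\,T^\star_K\ \le\ C\,\min\{Q,\ \log^3(2Q)+r\sqrt K\}.$$

Up to logarithms, curvature costs nothing while $\sqrt K\le1/r$. The cost then grows linearly in $\sqrt K$, and it stops growing at $\sqrt K=L/\epsilon$.

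Theorem 1 applies to the whole class of manifolds in [6], since that class contains our surfaces. We record upper bounds for this class. Part (i) restarts the nonconvex analysis of Ghadimi and Lan [13], and part (ii) sharpens the descent inequality of [6].

**Proposition 1.** *Let Assumption 1 hold with $\mu>0$ and no restriction on the curvature, and let $\epsilon\le LB/8$. The following numbers of samples suffice for $\mathbb E\|F(\hat y)\|^2\le\epsilon^2$.*

1. *If $F$ is the gradient of a potential, $O\big(\frac L\mu\cdot\frac{\sigma^2}{\epsilon^2}+\frac L\mu\log\frac{LB}\epsilon\big)$.*
2. *In general, $O\big(\frac{L^4}{\mu^4}\cdot\frac{\sigma^2}{\epsilon^2}+\frac{L^2}{\mu^2}\log\frac{LB}\epsilon\big)$.*

**Comparison with mini-batch RGD.** No fixed schedule of steps $\eta_k\ge0$ and batch sizes $m_k$ lets the last iterate of RGD match Theorem 2, even in the plane. Take $\mu>0$ and $\omega=\sqrt{L^2-\mu^2}$. The zero-sum game $\frac\mu2y_1^2-\omega y_1y_2-\frac\mu2y_2^2$ has field $F(y)=(\mu+\mathrm i\omega)y$ on $\mathbb C$. Start at $|y_0|=B$, use independent noise of variance $\sigma^2$, and run steps $k=1,\dots,N$.

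Put $\pi_k=\prod_{j>k}|1-\eta_j(\mu+\mathrm i\omega)|$ and $T=\sum_km_k$. Then $\pi_k-\pi_{k-1}\le\mu\eta_k\pi_k$, so $\sum_k\eta_k\pi_k\ge(1-\pi_0)/\mu$. By Cauchy–Schwarz,

$$\mathbb E\|F(y_N)\|^2=L^2\Big(\pi_0^2B^2+\sigma^2\sum_k\frac{\eta_k^2\pi_k^2}{m_k}\Big)\ge L^2\Big(\pi_0^2B^2+\frac{\sigma^2(1-\pi_0)_+^2}{\mu^2T}\Big).$$

Mean squared gradient norm at most $\epsilon^2$ forces $\pi_0\le1/8$. Hence $T\ge\frac34(L/\mu)^2\sigma^2/\epsilon^2$.

## 5 Conclusions

On Hadamard manifolds, a curvature-independent guarantee costs exactly one factor of the condition number in the noise term, up to a constant. An uncoupled method that knows nothing about the curvature pays no more than this.

Three questions remain. For general games on manifolds with some positive curvature, is the exponent still 1? Our anchors rely on (H2), which fails there. Second, the hard games involve no interaction between players, so can $L$ in the noise term be replaced by each player's smoothness in its own action? Third, can the number of geometric operations be reduced to nearly linear in $Q$?

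## References

[1] A. Agarwal, P. L. Bartlett, P. Ravikumar, and M. J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Transactions on Information Theory*, 2012.

[2] A. Alacaoglu. How to make the gradient mapping small for constrained stochastic min-max problems and beyond. arXiv:2609.08380, 2026.

[3] Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In *NeurIPS*, 2018.

[4] M. Bačák. Computing medians and means in Hadamard spaces. *SIAM Journal on Optimization*, 2014.

[5] M. R. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

[6] Y. Cai, M. I. Jordan, T. Lin, A. Oikonomou, and E. V. Vlatakis-Gkaragkounis. Curvature-independent last-iterate convergence for games on Riemannian manifolds. arXiv:2306.16617, 2023. We refer to the version with this title.

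[7] L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *Journal of Machine Learning Research*, 2024.

[8] C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.

[9] C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In *COLT*, 2022.

[10] C. Criscitiello and N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. In *COLT*, 2023.

[11] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[12] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. In *COLT*, 2019.

[13] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

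[14] L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. In *NeurIPS*, 2021.

[15] M. I. Jordan, T. Lin, and E. V. Vlatakis-Gkaragkounis. First-order algorithms for min-max optimization in geodesic metric spaces. In *NeurIPS*, 2022.

[16] C. Li, G. López, and V. Martín-Márquez. Monotone vector fields and the proximal point algorithm on Hadamard manifolds. *Journal of the London Mathematical Society*, 2009.

[17] D. Martínez-Rubio, C. Roux, and S. Pokutta. Convergence and trade-offs in Riemannian gradient descent and Riemannian proximal point. arXiv:2403.10429, 2024.

[18] C. Roux, D. Martínez-Rubio, and S. Pokutta. Implicit Riemannian optimism with applications to min-max problems. arXiv:2501.18381, 2025.

[19] N. Tripuraneni, N. Flammarion, F. Bach, and M. I. Jordan. Averaging stochastic gradient descent on Riemannian manifolds. In *COLT*, 2018.

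[20] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184, 2026.

[21] H. Zhang and S. Sra. First-order methods for geodesically convex optimization. In *COLT*, 2016.

## A Limitations

The matching bounds for general games are proved only on Hadamard manifolds. The hard surface depends on $\epsilon$, as it must by Theorem 3. The lower bound uses fresh noise at every query, as the oracle of [6] allows. It does not cover models in which the same smooth sample loss can be evaluated at several points. The upper bounds need Assumption 1 on the whole manifold, and they concern only the returned point. We have not optimized the constants, and the number of steps in RELAX is impractically large.

## B Missing Details of Section 4

We first describe the effect of adding one anchor.

**Lemma 5.** *Let $F_{\mathcal A}$ be $\alpha$-monotone with $\alpha\ge0$, and let $\mathcal A'$ be $\mathcal A$ together with $(a,\lambda)$. Write $z=z_{\mathcal A}$ and $z'=z_{\mathcal A'}$. Then*

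$$d(z',z)\le\frac\lambda{\lambda+\alpha}\,d(a,z),\qquad d(z',a)\le d(a,z),\qquad H_{\mathcal A'}\le H_{\mathcal A}+w(\mathcal A')\,d(a,z).$$

*Proof.* The field $F_{\mathcal A'}$ is $(\alpha+\lambda)$-monotone and has norm $\lambda\,d(a,z)$ at $z$. So (2) gives the first inequality.

Since $F_{\mathcal A}(z')=\lambda\,\mathrm{Log}_{z'}a$ and $F_{\mathcal A}(z)=0$, (1) gives $\langle\mathrm{Log}_{z'}a,\mathrm{Log}_{z'}z\rangle\le0$. By (H1),

$$d(a,z)^2\ge\|\mathrm{Log}_{z'}a-\mathrm{Log}_{z'}z\|^2\ge d(z',a)^2.$$

Finally, $H_{\mathcal A'}\le H_{\mathcal A}+w(\mathcal A)\,d(z',z)+\lambda\,d(z',a)$, and the first two inequalities give the third. ∎

**Proof of Lemma 4.** Put $z=z_{\mathcal A}$. Consider one repetition, starting from a point $y$ with $|d(y,z)|_2\le\rho$, and let $z'=z_{\mathcal A'}$. Since $\frac{16L}{16L+\alpha}\le1-\gamma$, Lemma 5 gives

$$d(z',z)\le(1-\gamma)\,d(y,z),\qquad|d(y,z')|_2\le\rho,\qquad|H_{\mathcal A'}|_2\le\epsilon+17L\rho.$$

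Lemma 3 applies, because $16L\le w(\mathcal A')\le17L$ and $n\ge2500$.

Let $e_i$ be the $|\cdot|_2$ norm of the distance to $z'$ after $i$ calls to RELAX. We claim that $e_i\le2^{I-i}\tau$. This holds for $i=0$, because $2^I\tau\ge\rho$. The $i$-th batch has mean squared error at most $\sigma^2/m_i$. By Lemma 3, Minkowski's inequality and the choices of $m_i$ and $n$,

$$e_i\le\frac{e_{i-1}}8+\frac\sigma{12L\sqrt{m_i}}+\frac{3(\epsilon+17L\rho)}{L\sqrt n}\le\Big(\frac14+\frac12+\frac14\Big)2^{I-i}\tau.$$

So the repetition ends at a point $y_+$ with

$$|d(y_+,z)|_2\le(1-\gamma)\,|d(y,z)|_2+\gamma\rho/4.$$

This is at most $\rho$, so the argument can be repeated. After $\lceil2/\gamma\rceil$ repetitions the bound is $e^{-2}\rho+\rho/4\le\rho/2$.

One repetition uses $\sum_im_i\le I+\frac43\sigma^2/(6L\tau)^2$ samples, and $L\tau=\alpha\rho/68$. This gives the stated count. ∎

We now isolate the outer loop, which Theorems 2 and 3 share. Let $\alpha_0$ and $\mathcal A_0$ be the values set in step 1 of MAIN. In both cases,

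$$\frac\epsilon{2r}\le\alpha_0\le\frac\epsilon r,\qquad d(y_0,z_{\mathcal A_0})\le B,\qquad H_{\mathcal A_0}\le\frac\epsilon2.\tag{4}$$

When $\mathcal A_0\neq\emptyset$, the last two bounds follow from Lemma 5.

Put $\alpha_j=3^j\alpha_0$, and let $J$ be the largest index with $\alpha_J\le L$. Then $3^J\le L/\alpha_0\le2Q$. Stage $j\in\{0,\dots,J\}$ produces a point $a_{j+1}$. For $j<J$, the list $\mathcal A_{j+1}$ is $\mathcal A_j$ together with $(a_{j+1},2\alpha_j)$. Thus $w(\mathcal A_j)\le\alpha_j$ and $F_{\mathcal A_j}$ is $\alpha_j$-monotone. Write $z_j=z_{\mathcal A_j}$.

**Lemma 6.** *Let $\sum_{j=0}^J\alpha_j\rho_j\le\epsilon/6$. If $|d(a_{i+1},z_i)|_2\le\rho_i$ for all $i<j$, where $j\le J$, then $|H_{\mathcal A_j}|_2\le\epsilon$. If this holds for all $i\le J$, then $\mathbb E\|F(a_{J+1})\|^2\le\epsilon^2$.*

*Proof.* By Lemma 5, $H_{\mathcal A_{i+1}}\le H_{\mathcal A_i}+3\alpha_i\,d(a_{i+1},z_i)$. Together with (4), this gives $|H_{\mathcal A_j}|_2\le\epsilon/2+3\sum_{i<j}\alpha_i\rho_i$, which proves the first claim. Since $L<3\alpha_J$,

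$$\|F(a_{J+1})\|\le\|F(z_J)\|+L\,d(a_{J+1},z_J)\le H_{\mathcal A_J}+3\alpha_J\,d(a_{J+1},z_J).$$

The right side has $|\cdot|_2$ norm at most $\epsilon/2+3\sum_{i\le J}\alpha_i\rho_i\le\epsilon$. ∎

**Proof of Theorem 2.** Step 2 of MAIN is stage 0. By (4), it calls HALVE at least once and $O(\log(2B/r))$ times. It ends with a radius $\rho_0$ satisfying

$$\epsilon/48<\alpha_0\rho_0\le\epsilon/24.$$

Put $\rho_j=4^{-j}\rho_0$. Then $\sum_j\alpha_j\rho_j\le4\alpha_0\rho_0\le\epsilon/6$.

By (4) and Lemma 4, $|d(a_1,z_0)|_2\le\rho_0$. Suppose that $|d(a_{i+1},z_i)|_2\le\rho_i$ for all $i<j$. Lemma 5 gives $|d(a_j,z_j)|_2\le\rho_{j-1}$, and Lemma 6 gives $|H_{\mathcal A_j}|_2\le\epsilon$. So Lemma 4 applies to both calls in stage $j$, and $|d(a_{j+1},z_j)|_2\le\rho_j$. By induction and Lemma 6, the output has the claimed accuracy.

In stage 0 the terms $\sigma^2/(\alpha_0\rho)^2$ form a geometric series. That stage therefore costs $O(Q\sigma^2/\epsilon^2+Q\log(2Q)\log(2B/r))$ samples. In stage $j\ge1$ we have $\alpha_j\rho\ge(3/4)^j\epsilon/48$, so it costs

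$$O\Big(3^{-j}Q\Big[(16/9)^j\,\frac{\sigma^2}{\epsilon^2}+\log(2Q)\Big]\Big).$$

These costs sum to $O(Q\sigma^2/\epsilon^2+Q\log(2Q))$.

The same count shows that RELAX is called $O(Q\log(2Q)\log(2B/r))$ times. In every call, $\epsilon/(\alpha\rho)\le48\cdot3^J\le96Q$ and $L/\alpha\le2Q$, so $n=O(Q^2)$. Each call has $O(\log(2Q))$ anchors. This gives the number of geometric operations. ∎

**Proof of Theorem 3.** We keep the outer loop and change the solver. Let $\mathcal B_j$ be the closed ball of radius $2(j+1)B$ about $y_0$. Stage $j$ starts at $y_0$, stays in $\mathcal B_j$, and iterates

$$y\leftarrow\mathrm{Proj}_{\mathcal B_j}\big(\mathrm{Exp}_y(-\eta_t\widehat V)\big),\qquad\eta_t=\frac3{\alpha_jt},\qquad t=3,\dots,T_j+2.$$

Here $\widehat V$ is a one-sample estimate of $F_{\mathcal A_j}(y)$, and the last iterate is $a_{j+1}$.

All anchor points of $\mathcal A_j$ lie within distance $2jB$ of $y_0$. If $\mathcal A_j\neq\emptyset$, then (2) gives

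$$w(\mathcal A_j)\,d(y^*,z_j)\le\|F_{\mathcal A_j}(y^*)\|\le w(\mathcal A_j)\,(2j+1)B.$$

Otherwise $z_j=y^*$. In both cases $z_j\in\mathcal B_j$. On this ball, $\|F_{\mathcal A_j}\|\le8(j+1)LB$. So the conditional second moment of $\widehat V$ is at most $G^2:=\sigma^2+64(J+1)^2L^2B^2$.

Let $u_t$ be the distance to $z_j$ before step $t$, and write $\alpha=\alpha_j$. By (H3), (H4) and (1),

$$\mathbb E[u_{t+1}^2\mid\text{past}]\le(1-2\eta_t\alpha)u_t^2+\eta_t^2G^2(1+\sqrt Ku_t)\le(1-\eta_t\alpha)u_t^2+\eta_t^2G^2+\frac{K\eta_t^3G^4}{4\alpha}.$$

Take expectations and multiply by $t(t-1)(t-2)$:

$$t(t-1)(t-2)\,\mathbb Eu_{t+1}^2\le(t-1)(t-2)(t-3)\,\mathbb Eu_t^2+\frac{9G^2t}{\alpha^2}+\frac{7KG^4}{\alpha^4}.$$

Summing over $t$ gives

$$\mathbb E\,d(a_{j+1},z_j)^2\le\frac{9G^2}{\alpha_j^2T_j}+\frac{7KG^4}{\alpha_j^4T_j^2}.$$

Put $\delta_j=\frac\epsilon{18}\max\{2^{-j},\frac1{J+1}\}$, so that $\sum_j\delta_j\le\epsilon/6$. The radius $\rho_j=\delta_j/\alpha_j$ is reached with

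$$T_j=O\Big(\frac{G^2}{\delta_j^2}+\frac{\sqrt K\,G^2}{\alpha_j\delta_j}\Big),$$

where rounding is harmless because $G\ge\epsilon$. Lemma 6 gives the accuracy.

By (4), $1/(\alpha_j\delta_j)\le36(2/3)^jr/\epsilon^2$. Hence $\sum_jT_j=O\big(\frac{G^2}{\epsilon^2}[(J+1)^3+r\sqrt K]\big)$, and $J+1=O(\log(2Q))$. ∎

**Proof of Proposition 1.** We run mini-batch RGD in epochs. Each epoch reduces a bound $\Delta^2$ on $\mathbb E\|F\|^2$ to $\Delta^2/4$. We start from $\Delta=LB$ and stop once $\Delta\le\epsilon$. The batch sizes grow geometrically, so it suffices to bound the cost of one epoch. Let $g=F(y)+\xi$ be the average of $m$ samples at $y$.

(i) Let $F=\mathrm{grad}f$ and $y_+=\mathrm{Exp}_y(-g/L)$. Smoothness gives

$$\mathbb Ef(y_+)\le\mathbb Ef(y)-\frac{\mathbb E\|F(y)\|^2}{2L}+\frac{\sigma^2}{2Lm}.$$

Strong convexity gives $f(y)-f(y^*)\le\|F(y)\|^2/(2\mu)$. Run $k=\lceil8L/\mu\rceil$ steps with $m=1+\lfloor8\sigma^2/\Delta^2\rfloor$, and return a uniformly random one of the $k$ query points. Its mean squared gradient norm is at most $\frac L{\mu k}\Delta^2+\frac{\sigma^2}m\le\frac{\Delta^2}4$.

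(ii) Let $\kappa=\mu/L$, $y_+=\mathrm{Exp}_y(-\mu g/L^2)$ and $\delta=\Gamma_{y_+}^yF(y_+)-F(y)$. Monotonicity gives $\langle\delta,g\rangle\le-\kappa^2\|g\|^2$, and the Lipschitz bound gives $\|\delta\|\le\kappa\|g\|$. Therefore

$$\|F(y_+)\|^2=\|F(y)\|^2+2\langle\delta,g-\xi\rangle+\|\delta\|^2\le\|F(y)\|^2-\kappa^2\|g\|^2+2\kappa\|g\|\|\xi\|.$$

The right side is at most $\|F(y)\|^2-\frac{\kappa^2}2\|g\|^2+2\|\xi\|^2$. Since $\mathbb E\|g\|^2\ge\mathbb E\|F(y)\|^2$,

$$\mathbb E\|F(y_+)\|^2\le\Big(1-\frac{\kappa^2}2\Big)\mathbb E\|F(y)\|^2+\frac{2\sigma^2}m.$$

After $\lceil5/\kappa^2\rceil$ steps with $m=1+\lfloor32\sigma^2/(\kappa\Delta)^2\rfloor$, the bound is $e^{-5/2}\Delta^2+\Delta^2/8\le\Delta^2/4$. ∎
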